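# The Order of Metadata Needed to Predict the Accuracy of Linear Graph Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of Graph Neural Networks (GNNs) varies widely between datasets. Li, Mei and Ma proposed to explain it by regression on data properties such as homophily, feature similarity and the Gini coefficient of the degrees. We determine how far longer lists of properties can go. A property has *order* $k$ if it is computed from the graph, the labels, and sums of terms that each read at most $k$ node features. Their fifteen properties have order at most two.

We study a fixed number $L$ of linear graph convolutions, with two classes, one binary feature and a bounded bias. The datasets consist of copies of an $n$-node graph drawn from a balanced degree-corrected block model, with bounded degree corrections and mean degree $\log^2 n\ll\Delta\le n^{1/\max(L,2)}$. In this setting the order needed is $\Delta^{L/2}$. For $k\ll\Delta^{L/2}$, two datasets agree on every property of order $k$, yet the linear model has accuracy $1-o(1)$ on one and every permutation-equivariant classifier has accuracy exactly $1/2$ on the other. For $k\gg\Delta^{L/2}$, explicit properties of order $k$ predict the linear model's accuracy to within $o(1)$, for all features and labels. This second result rests on an anti-concentration theorem for powers of a random graph that holds for all sign vectors at once. Over arbitrary graphs of maximum degree $\Delta$, the order needed rises to $\Theta(\Delta^L)$.

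## 1 Introduction

GNNs work well on some graph datasets and poorly on others, and much effort has gone into finding the data properties responsible. Li, Mei and Ma [1] made this search systematic. They computed fifteen properties of each benchmark and regressed GNN performance on them. The regression singled out the Gini coefficient of the degrees (Gini-Degree), edge homogeneity and in-feature similarity. They then supported the role of the degrees by analyzing a linear classifier after graph convolution in a degree-corrected block model.

However, nothing in this approach is tied to fifteen properties or to linear regression. One could add properties and fit a more flexible predictor, and it is natural to ask how far that can go. The question needs a restriction, since accuracy is itself a property of the dataset. What makes the fifteen properties simpler than accuracy is that they read at most two node features at a time. We call this number the *order* of a property. We allow any number of properties of order $k$, any dependence on the graph and the labels, and any predictor.

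Our analysis concerns two classes, one binary feature, and $L$ linear convolutions followed by a threshold with bounded bias. The contribution has three parts.

1. **A lower bound for every labelled graph.** On copies of the graph we construct two datasets with exactly the same properties of order $k$. No equivariant classifier beats chance on one. The linear model is nearly perfect on the other when $k$ is small compared with an explicit signal-to-noise ratio of the graph (Theorem 3.3).
2. **A matching upper bound in the block model.** Take the graph model of [1] with balanced classes, bounded degree corrections and mean degree $\log^2n\ll\Delta\le n^{1/\max(L,2)}$. On copies of such a graph, the worst-case prediction error is $1/4-o(1)$ for $k\ll\Delta^{L/2}$, which is no better than a constant guess. It is $o(1)$ for $k\gg\Delta^{L/2}$ (Theorem 4.3).
3. **The worst case over graphs.** For maximum degree $\Delta$, order $\Theta(\Delta^L)$ is necessary and sufficient (Theorem 5.1).

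Thus, without assumptions on the features, no list of properties of bounded order predicts accuracy across degrees.

## 2 Related Work

### 2.1 Data Properties as Predictors of GNN Performance

GraphWorld [2] and the regression of [1] relate performance to dataset statistics empirically. Several studies expose the limits of a particular statistic. Ma et al. [3] show that low homophily need not hurt, and Lee et al. [4] show that the placement of features matters when the graph and labels are fixed. Proposed replacements include adjusted homophily and label informativeness [5], which have order zero, and the three homophily measures of Zheng et al. [6], which have order at most two. Our lower bound covers all measures of bounded order at once. It does not cover metrics that run a classifier on aggregated features [7].

### 2.2 Graph Convolution on Block Models

Baranwal et al. [8] analyze linear separability after one convolution, [1] adds degree corrections, and Wang et al. [9] treat repeated convolutions. In these works the features are Gaussian and independent of the graph given the labels. Here only the graph is random, and the features may be chosen after it is drawn.

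### 2.3 Moment Matching and Anti-Concentration

Our lower bounds use moment matching, a standard technique. On a clique with $L=1$ they amount to a dual form of Paturi's bound on the approximate degree of majority [10]; see also bounded indistinguishability [11]. Polynomial approximation combined with anti-concentration is also the route to fooling halfspaces in [12], where the anti-concentration comes from random inputs. We need it for every input. For $L=1$ this is essentially the first-moment bound for the symmetric binary perceptron [13]. We know of no earlier result of this kind for $L\ge2$.

## 3 A Lower Bound for Metadata on Any Graph

### 3.1 Datasets and Model Performance

**The Graph Data.** A dataset $\mathcal D=(H,y,x)$ consists of an undirected loopless multigraph $H$ on $N$ nodes, labels $y\in\{\pm1\}^N$ and features $x\in\{\pm1\}^N$. Let $A$ be the adjacency matrix, and let $D$ be the diagonal matrix of row sums of $A+\mathrm{Id}$. As in [1], the convolution is $P=D^{-1}(A+\mathrm{Id})$.

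**Model Performance.** Fix a depth $L\ge1$ and a constant $b_0\in[0,1)$, and write $\tilde x=P^Lx\in[-1,1]^N$. The accuracy of a score vector $s$ is
$$\frac12+\frac1{2N}\sum_i y_i\operatorname{sgn}(s_i),\qquad \operatorname{sgn}(0)=0 .$$
Let $\mathrm{Acc}_L(\mathcal D)\in[1/2,1]$ be the best accuracy among the scores $\pm(\tilde x-b\mathbf 1)$ with $|b|\le b_0$.

A classifier is *equivariant* if it computes its scores from $(H,x)$ and commutes with renaming the nodes. This includes GCN, GAT and every other deterministic message-passing network, at every depth and for all weights. It excludes label propagation and models with node-specific weights, such as LINKX.

### 3.2 Data Properties

**Definition 3.1 (Order).** A *basic property of order $k$* is a real function of $(H,y,x)$ that is invariant under renaming the nodes and, for each fixed $(H,y)$, is a polynomial of degree at most $k$ in $x$. A *property of order $k$* is any function of $H$, $y$ and the values of such basic properties.

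The features are binary, so any invariant sum of terms that each read at most $k$ features is a basic property of order $k$. Twelve of the properties in [1], including Gini-Degree and Edge Homogeneity, depend only on $(H,y)$. In-Feature Similarity and Out-Feature Similarity have order two, and Feature Angular SNR is their ratio.

**Definition 3.2 (Twins).** Two datasets with the same graph and labels are *$k$-twins* if they agree on every property of order $k$.

### 3.3 Analysis Results

For a labelled graph $(G,y)$ on $n$ nodes, define the signal-to-noise ratio of node $i$ by
$$\sigma_i=\frac{\max\{y_i(P^Ly)_i,\,0\}}{\big(\sum_j (P^L)_{ij}^2\big)^{1/2}} .$$
For $L=1$ and a simple graph, $\sigma_i$ is of order $\sqrt{\deg(i)}$ whenever a clear majority of the neighbors of $i$ share its label.

**Theorem 3.3 (Twins on Any Graph).** *Let $(G,y)$ be a labelled graph, let $k\ge1$, and let $h\ge3$ be odd. There are $k$-twins $\mathcal D,\mathcal D'$, on a disjoint union of copies of $G$ each labelled by $y$ or $-y$, such that:*

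1. *on $\mathcal D$, the score $\tilde x$ has accuracy at least $1-\dfrac2h-\dfrac1n\displaystyle\sum_i\exp\Big(-\frac{\sigma_i^2}{2h^2k^2}\Big)$;*
2. *on $\mathcal D'$, every equivariant classifier has accuracy exactly $1/2$.*

The proof is in Appendix A.

**Remark 3.4 (Training).** A small change makes the good classifier the one that training finds. Suppose $\sum_iy_i(P^Ly)_i>0$. Add equally many copies of $(G,y,y)$ and $(G,-y,-y)$ to both datasets, forming a fraction $\delta$ of the nodes. The datasets remain twins, and by construction both are invariant under $(x,y)\mapsto(-x,-y)$.

The order-one property $\sum_iy_i\tilde x_i$ was zero and is now positive. By symmetry and strict convexity, ridge-penalized logistic regression on all nodes returns zero bias and a positive weight. Its accuracy on $\mathcal D$ is at least $1-\delta$ times the bound above. On $\mathcal D'$, no equivariant classifier exceeds $(1+\delta)/2$.

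## 4 Theoretical Analysis on the Degree-Corrected Block Model

### 4.1 Notations and Sketch of Analysis

**The Graph Model.** We use the Poisson degree-corrected block model [14], as in [1]. Let $p$ and $q$ be the intra-class and inter-class edge parameters. Put $\Delta=n(p+q)/2$ and $\Gamma=(p-q)/(p+q)$. The graph $G$ has independent entries
$$A_{ij}\sim\mathrm{Poi}(\lambda_{ij}),\qquad \lambda_{ij}=\theta_i\theta_j\frac{\Delta}{n}(1+\Gamma y_iy_j),\qquad i<j .$$

**Assumption 4.1 (Classes and Degrees).** Each class has $n/2$ nodes, the $\theta_i$ sum to $n/2$ on each class, and $1/K\le\theta_i\le K$ for a constant $K$.

**Assumption 4.2 (Edge Probabilities).** The constant $\Gamma\in(0,1)$ is fixed, $\Delta=\omega(\log^2n)$, and $\Delta^{\max(L,2)}\le n$.

Constants may depend on $L,K,\Gamma$ and $b_0$. "With high probability" means with probability tending to one as $n\to\infty$.

**Sketch of Our Analysis.** In this model most $\sigma_i$ are at least of order $\Delta^{L/2}$, so Theorem 3.3 gives the lower bound. For the upper bound, a polynomial of degree $k$ approximates a threshold outside a window of width about $1/k$. It remains to show that no choice of features places many nodes in that window. A node averages about $\Delta^L$ features, so one might expect an adversary to place the averages within $\Delta^{-L}$ of the threshold. Section 5 does so on a specially built graph. On a random graph, the adversary cannot do substantially better than $\Delta^{-L/2}$.

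### 4.2 The Order Threshold

**Theorem 4.3 (Order Threshold).** *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) There is a constant $C$ such that, with high probability, for every $k\ge1$ there are $k$-twins on copies of $G$, each labelled by $y$ or $-y$, with*
$$\mathrm{Acc}_L(\mathcal D)\ge1-C\,(k^2/\Delta^L)^{1/3},$$
*while every equivariant classifier has accuracy $1/2$ on $\mathcal D'$.*

*(b) For every $\alpha>0$ there is $C_\alpha$ such that the following holds with high probability. For $k\ge C_\alpha\Delta^{L/2}$, an explicit function of the properties*
$$\frac1N\sum_iy_i\tilde x_i^{\,j},\qquad j=0,\dots,k,$$
*is within $\alpha$ of $\mathrm{Acc}_L(\mathcal D)$. This holds for every dataset $\mathcal D$ on one or more disjoint copies of $G$, whatever its labels and features.*

Part (b) follows from the next theorem, which is the main technical result. The proofs are in Appendices B and C.

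**Theorem 4.4 (Uniform Anti-Concentration).** *Suppose Assumptions 4.1 and 4.2 hold. For every $\alpha\in(0,1)$ there is $\varepsilon>0$ such that, with high probability,*
$$\#\{i:\ |(P^Lx)_i-b|\le\varepsilon\Delta^{-L/2}\}<\alpha n\qquad\text{for all }x\in\{\pm1\}^n,\ |b|\le b_0 .$$

**Remark 4.5 (Connected Twins).** If $G$ is connected, the twins in (a) can be made connected. Join one new node, with label and feature $+1$, to the same node $i_0$ in every copy. This preserves the symmetries used in Appendix A. Within a copy, it changes $\tilde x_i$ only within distance $L-1$ of $i_0$, that is, at $O(\Delta^{L-1})=o(n)$ nodes. Both accuracy statements therefore hold up to $o(1)$.

### 4.3 Implications for the Regression and Gini-Degree

Let $k=o(\Delta^{L/2})$, which includes the order-two properties of [1].

1. *No predictor beats a constant in the worst case.* A predictor based on properties of order $k$ gives the same answer on both twins. It therefore errs by at least $1/4-o(1)$ on one of them. The constant guess $3/4$ never errs by more than $1/4$.
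2. *The covariates do not constrain the response.* Combine $j$ copies of $\mathcal D$ with $J-j$ copies of $\mathcal D'$. For fixed $J$ these datasets are all $k$-twins, by the criterion in Lemma A.2. Their accuracies are $\frac12+\frac jJ(\mathrm{Acc}_L(\mathcal D)-\frac12)$. So in a benchmark suite built from such graphs, the covariate matrix can be held fixed while the accuracies are set arbitrarily in $[1/2,1]$, up to a small error. In particular, accuracy can be made to rise or to fall with Gini-Degree.

This does not contradict the trends observed in [1]. It shows that such trends rely on assumptions about the features, and that metadata of this order cannot verify those assumptions.

## 5 A Controlled Example on Graphs of Bounded Degree

The square root in Theorem 4.3 comes from the randomness of the graph. Without it, the order must be comparable to the whole receptive field.

**Theorem 5.1 (Worst-Case Graphs).** *For every $L\ge1$ and $\alpha\in(0,1/2)$ there is $c>0$ with the following property. Whenever $1\le k\le c\Delta^L$, there are $k$-twins on a simple graph of maximum degree at most $\Delta$ and edge homogeneity $1$, such that $\mathrm{Acc}_L(\mathcal D)\ge1-\alpha$ and every equivariant classifier has accuracy $1/2$ on $\mathcal D'$.*

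*Conversely, on graphs of maximum degree at most $\Delta$, $\mathrm{Acc}_L$ is a property of order $(\Delta+1)^L$.*

The proof is in Appendix D.

## 6 Conclusion

For linear graph convolution on a binary feature, predicting accuracy from metadata requires order $\Delta^{L/2}$ on the block models considered here and order $\Delta^L$ on worst-case graphs. Below these orders, neither more properties nor a better predictor helps.

The twins use very many copies of the base graph, and we have not tried to reduce their number. The block-model upper bound is proved only for one binary feature, bounded degree corrections and $|b|\le b_0<1$. We do not determine how $C_\alpha$ grows as $\alpha\to0$.

## Appendix A: Proof of Theorem 3.3

**Proof Sketch.** We find a distribution of signal strengths that is usually weak and positive, but whose odd moments vanish. Symmetrizing it changes no low moment and destroys the signal. We then realize both distributions exactly as frequencies among copies of $G$. The first lemma is a discrete relative of M. Riesz's interpolation formula.

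**Lemma A.1 (Moment Matching).** *For $k\ge1$ and odd $h\ge3$, there is a distribution $\nu$ with rational masses on the odd integers in $[-hk,hk]$ such that $\nu(\{1\})\ge1-2/h$ and all odd moments of order at most $k$ vanish.*

*Proof.* Let $r=\lceil k/2\rceil$ and $s_j=(2j-1)h\le hk$ for $1\le j\le r$. An odd polynomial of degree at most $k$ has the form $g(s)=s\,g_0(s^2)$ with $\deg g_0\le r-1$. Lagrange interpolation of $g_0$ gives
$$g(1)=\sum_j\omega_j\,g(s_j),\qquad \omega_j=\frac1{s_j}\prod_{i\ne j}\frac{s_i^2-1}{s_i^2-s_j^2}.$$
Therefore
$$|\omega_j|\le\frac1{s_j}\prod_{i\ne j}\frac{(2i-1)^2}{4|i-j|(i+j-1)}=\frac1{h(2j-1)^2}\cdot\frac{((2r-1)!!)^2}{4^{r-1}(r-j)!\,(r+j-1)!}.$$
The last fraction is largest at $j=1$, where it equals $4r\binom{2r}{r}^2/16^r\le4/\pi$. Hence $\sum_j|\omega_j|\le\pi/(2h)<2/h$.

Put mass $1$ at the point $1$ and mass $|\omega_j|$ at $-\operatorname{sgn}(\omega_j)s_j$, and normalize. Every odd $g$ of degree at most $k$ then has mean zero. ∎

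Write $x_T=\prod_{j\in T}x_j$.

**Lemma A.2 (Realization).** *Let $(G,y)$ be a labelled graph. Let $\mu$ be a distribution on $\{\pm1\}^n$ with rational masses such that $\mathbb E_\mu x_T=0$ whenever $|T|\le k$ is odd. Then there are $k$-twins on copies of $G$ labelled by $\pm y$ with two properties. The accuracy of $\tilde x$ on $\mathcal D$ is its $\mu$-average accuracy on $(G,y,x)$. Every equivariant classifier has accuracy $1/2$ on $\mathcal D'$.*

*Proof.* Choose $m$ so that every $m\mu(x)$ is an integer. For each $x$:

- $\mathcal D$ contains $2m\mu(x)$ copies of each of $(G,y,x)$ and $(G,-y,-x)$;
- $\mathcal D'$ contains $m\mu(x)$ copies of each of the four datasets $(G,\pm y,\pm x)$.

Both have $2m$ copies labelled $y$ and $2m$ copies labelled $-y$. Let $x^{(c)}$ denote the features of copy $c$.

We use the following criterion. Two feature assignments are $k$-twins if, for each of the two labellings, they agree on the sums
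$$\sum_{c\text{ with that labelling}}x^{(c)}_T,\qquad |T|\le k. \tag{1}$$
Indeed, a basic property equals its average over the permutations of equally labelled copies. The average of a monomial is a multiple of a sum, over distinct copies $c_1,\dots,c_s$ with prescribed labellings, of $\prod_ax^{(c_a)}_{T_a}$, where $\sum_a|T_a|\le k$. By inclusion–exclusion over coincidences among the $c_a$, this is a polynomial in the sums (1).

For even $|T|$, the sums (1) are unaffected by negating features. For odd $|T|$, they vanish in both datasets. So $\mathcal D$ and $\mathcal D'$ are $k$-twins.

The claim about $\mathcal D$ holds because $\tilde x$ is odd in $x$. In $\mathcal D'$ the copies pair up as $(G,y,x)$ and $(G,-y,x)$. Swapping a pair is an automorphism of the graph with its features. An equivariant classifier therefore gives equal scores to corresponding nodes, whose labels are opposite. ∎

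*Proof of Theorem 3.3.* Draw $s\sim\nu$ and put $t=s/(hk)\in[-1,1]$. Given $t$, let the $x_j$ be independent with mean $ty_j$. Then $\mathbb Ex_T=y_T\,\mathbb Et^{|T|}=0$ for odd $|T|\le k$, so Lemma A.2 applies. With probability at least $1-2/h$ we have $t=1/(hk)$. In that case Hoeffding's inequality gives $\mathbb P(y_i\tilde x_i\le0)\le\exp(-t^2\sigma_i^2/2)$. ∎

## Appendix B: Proof of Theorem 4.4

**Proof Sketch.** There are $2^n$ feature vectors, so we need a failure probability below $2^{-n}$ for each one. We remove the two class directions and write $P^Lx$ in terms of powers of a bulk matrix $W$. We then reveal most edges and treat the remaining fraction $\eta$ as a perturbation. Its linear effect has size $\sqrt\eta$ and its nonlinear effect has size $\eta$. We show that the linear effect is spread over many directions, so it rarely lands in a window of size $\eta^{3/4}$.

**Novelty of the Proof.** Revealing edges in two rounds is standard, and bounding small-ball probabilities by characteristic functions goes back to Esseen [15]. The new step is Step 3 of Lemma B.2. It reduces non-degeneracy of the linear effect to the fact that a monic polynomial in $W$ has few small eigenvalues.

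**Notation.** Let $\Theta=\operatorname{diag}(\theta)$, $Y=\operatorname{diag}(y)$, $\mathbf e=\Theta^{1/2}\mathbf 1$, $\mathbf f=\Theta^{1/2}y$ and $\hat x=\Theta^{1/2}x$. These three vectors have norm $\sqrt n$, and $\mathbf e\perp\mathbf f$.

For $I\subseteq[n]$, let $Q_I$ be the orthogonal projection onto the vectors supported on $I$ and orthogonal to $\mathbf e,\mathbf f$. Put $Q=Q_{[n]}$. Then $Q_IQ=Q_I$ and
$$\|Q_Iz\|=\min_{u\in\operatorname{span}(\mathbf e,\mathbf f)}\|(z-u)_I\| .$$
In particular, $\|Q_Iz\|$ increases with $I$.

For a symmetric matrix $B$, define the following linear functions of $B$:
$$\hat B=\frac{\Theta^{-1/2}B\Theta^{-1/2}}{\sqrt\Delta},\qquad W(B)=Q\hat BQ,\qquad v^\circ(B)=\hat B\mathbf f-\Gamma Y\hat B\mathbf e,\qquad v(B)=Qv^\circ(B).$$
Let $R=\frac{\sqrt\Delta}{n}(\mathbf e\mathbf e^\top+\Gamma\mathbf f\mathbf f^\top)$. It equals $\mathbb E\hat A$ off the diagonal, and its diagonal entries are $O(\sqrt\Delta/n)$. Also $RQ=0$ and $R\mathbf f=\Gamma YR\mathbf e$.

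**Lemma B.1 (Typical Graphs).** *Fix $\eta\in(0,1]$. Let $B$ be symmetric, with zero diagonal and independent $\mathrm{Poi}(\eta\lambda_{ij})$ entries above it. Each of the following holds with high probability, with $C$ independent of $\eta$.*

1. *Uniformly in $i$, $(B\mathbf 1)_i=\eta\theta_i\Delta(1+o(1))$ and $(By)_i=\eta\theta_i\Delta(\Gamma y_i+o(1))$.*
2. *$\|\hat B-\eta R\|\le C\sqrt\eta$. Hence $\|W(B)\|\le C\sqrt\eta$ and $\|v^\circ(B)\|\le C\sqrt{\eta n}$.*
3. *If $\eta\ge1/2$ and $\rho>0$ is fixed, every interval of length $2\rho$ contains at most $\rho n$ eigenvalues of $W(B)$.*
4. *If $\eta\ge1/2$ and $\alpha\in(0,1)$ is fixed, then $\|Q_Iv(B)\|\ge\alpha^{3/2}\sqrt n/C$ for all $|I|\ge\alpha n$.*

*Proof.* (1) Apply Poisson tail bounds to the number of edges from $i$ to each class, and take a union bound.

(2) We use [16, Theorem 5.2]. It states that a graph with independent edges, of probabilities at most $d/n$ with $d\ge\log n$, has an adjacency matrix within $C\sqrt d$ of its mean in operator norm, with high probability. Apply it to $B'_{ij}=\min(B_{ij},1)$ with $d=2K^2\eta\Delta$.

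The excess satisfies $\mathbb E\exp(B_{ij}-B'_{ij})\le1+C\lambda_{ij}^2$, and $\sum_j\lambda_{ij}^2\le C\Delta^2/n\le C$. So the rows of $B-B'$ have sums $O(1)$ in expectation, and all are at most $2\log n$ with high probability. The excess and its mean therefore have norm $o(\sqrt\Delta)$.

(3) We use the following case of [17, Theorem 3.2]. Let $(a_{ij})$ be symmetric with independent centered entries and bounded variances, and suppose the variances in every row average to $\eta+o(1)$. Suppose also that $n^{-2}\sum_{i,j}\mathbb E[a_{ij}^2;\,|a_{ij}|\ge t\sqrt n]\to0$ for every $t>0$. Then the spectral distribution of $(a_{ij})/\sqrt n$ tends to the semicircle law of variance $\eta$.

Take $a_{ij}=\sqrt n(\hat B_{ij}-\mathbb E\hat B_{ij})$. The off-diagonal variances are $\eta(1+\Gamma y_iy_j)$ and the fourth moments are $O(n/\Delta)$, so the hypotheses hold. The matrix $W(B)$ differs from $(a_{ij})/\sqrt n$ by a matrix of rank at most four plus one of norm $o(1)$. For $\eta\ge1/2$ the limiting density is at most $\sqrt2/\pi<1/2$, which gives the claim.

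(4) The variable
$$\frac{v^\circ_i}{\sqrt{\theta_i}}=\frac1{\theta_i\sqrt\Delta}\sum_jB_{ij}(y_j-\Gamma y_i)$$
has mean $o(1)$, variance $\eta(1-\Gamma^2)/\theta_i+o(1)$ and jumps of size $o(1)$. It is therefore asymptotically normal, uniformly in $i$, with bounded limiting density. Two such variables share only the entry $B_{ij}$, which vanishes with probability $1-o(1)$.

By Chebyshev's inequality, their empirical distribution function is uniformly within $o(1)$ of the average of these normal distribution functions, with high probability. So for fixed $\rho$, every interval of length $2\rho$ contains at most $C_1\rho n$ of them.

For $u\in\operatorname{span}(\mathbf e,\mathbf f)$, the ratio $u_i/\sqrt{\theta_i}$ takes at most two values. With $\rho=\alpha/(4C_1)$, at least $\alpha n/2$ indices of $I$ thus satisfy $|v^\circ_i-u_i|\ge\rho/\sqrt K$. Finally, $Q_Iv=Q_Iv^\circ$. ∎

Put $W=W(A)$ and $v=v(A)$. For $c=(c_0,\dots,c_L)$, define
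$$F_c(x)=\sum_{l<L}c_lW^lv+c_LW^L\hat x .$$

**Lemma B.2 (Anti-Concentration in the Bulk).** *For $\alpha,\delta\in(0,1)$ there is $\varepsilon>0$ such that, with high probability,*
$$\|Q_IF_c(x)\|\ge\varepsilon\|c\|\sqrt n$$
*for all $c\in\mathbb R^{L+1}$, all $|I|\ge\alpha n$, and all $x\in\{\pm1\}^n$ with $\|Q\hat x\|^2\ge\delta n$.*

*Proof.* **Step 1: Reduction to one $c$.** By Lemma B.1(2), with high probability $\|F_c(x)-F_{c'}(x)\|\le C\|c-c'\|\sqrt n$ for all $x,c,c'$. A bound with constant $\varepsilon(c)$ at a unit vector $c$ therefore extends, with half the constant, to a neighborhood of $c$. By compactness of the unit sphere, it suffices to treat one fixed unit vector $c$.

Let $m$ be the largest index with $c_m\ne0$. If $m=0$, use Lemma B.1(4). So assume $m\ge1$. We may take $|I|=\lceil\alpha n\rceil$. Constants below may depend on $\alpha,\delta,c$, but not on $x$, $I$ or the parameter $\eta\le1/2$, which is chosen last.

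**Step 2: Linearization.** Write $A=A_0+B$, where $A_0$ and $B$ are independent with intensities $(1-\eta)\lambda_{ij}$ and $\eta\lambda_{ij}$. Put $W_0=W(A_0)$. Condition on an $A_0$ that satisfies Lemma B.1, with $\rho=\alpha/(8L)$ in part (3) and with set size $n/2$ in part (4). Define
$$u_l=c_l\,v(A_0)\ \ (l<L),\qquad u_L=c_LQ\hat x,\qquad z_a=\sum_{l=a+1}^mW_0^{\,l-1-a}u_l\ \ (0\le a<m).$$
The $z_a$ lie in the range of $Q$ and have norm $O(\sqrt n)$, and $z_{m-1}=u_m$.

Expand $F_c(x)$ in $W(B)$ and $v(B)$. The constant term $F^0$ depends only on $A_0$ and $x$. The linear term is
$$\Lambda(B)=\sum_{a<m}W_0^aW(B)z_a+\sum_{l<L}c_lW_0^l\,v(B).$$
By Lemma B.1(2) applied to $B$, with high probability, for all $x$,
$$\|F_c(x)-F^0-\Lambda(B)\|\le C\eta\sqrt n. \tag{2}$$

Let $\delta_1=\min\{\delta/(8K),\alpha/8\}$. There is a constant $\gamma>0$ such that
$$\|Q_Tu_m\|\ge\gamma\sqrt n\qquad\text{whenever }|T|\ge(1-\delta_1)n. \tag{3}$$
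For $m<L$ this is Lemma B.1(4). For $m=L$, the best approximation to $\hat x$ on $T$ from $\operatorname{span}(\mathbf e,\mathbf f)$ has entries $\sqrt{\theta_i}$ times a class average of $x$ on $T$, which lies in $[-1,1]$. Using the same approximation on all of $[n]$ gives $\|Q\hat x\|^2\le\|Q_T\hat x\|^2+4K\delta_1n$. Hence $\|Q_T\hat x\|^2\ge\delta n/2$.

**Step 3: Non-degeneracy.** Fix $x$ and $I$. Let $g$ be a standard Gaussian vector. Put $\xi=Q_Ig$, $\xi_a=W_0^a\xi$ and $\zeta=\sum_{l<L}c_l\xi_l$. Since $Q\xi_a=\xi_a$,
$$\langle\xi,\Lambda(B)\rangle=\sum_{i<j}\frac{B_{ij}M_{ij}}{\sqrt{\theta_i\theta_j\Delta}},$$
where
$$M=M'+M'^\top,\qquad M'=\sum_{a<m}\xi_az_a^\top+\zeta\mathbf f^\top-\Gamma(Y\zeta)\mathbf e^\top .$$
We claim there are constants $\kappa,K'>0$ such that, with probability at least $1-2\exp(-2n)$ over $g$, some set $T$ satisfies
$$\max_{i,j\in T}|M_{ij}|\le K',\qquad\|M_{T\times T}\|_F\ge\kappa n. \tag{4}$$

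Outside an event of probability at most $\exp(-2n)$, we have $\|g\|\le4\sqrt n$. Then all the vectors $\xi_a,z_a,\zeta$ have norm $O(\sqrt n)$. By Markov's inequality, their coordinates are bounded by a constant on some set $T$ with $|T|\ge(1-\delta_1)n$. This gives the first bound in (4).

That set depends on $g$, so we prove the second bound for all sets of this size at once. Fix such a $T$ and let $\psi=Q_Tu_m$. Let $\Pi$ be the orthogonal projection onto the vectors supported on $T$ and orthogonal to $\mathbf e,\mathbf f,z_0,\dots,z_{m-1}$. Then $\Pi M'^\top=0$ and $\psi\perp\mathbf e,\mathbf f$, so
$$\Pi M\psi=\|\psi\|^2\,\Pi\,r(W_0)\,\xi,\qquad r(t)=\sum_{a<m}\frac{\langle z_a,\psi\rangle}{\|\psi\|^2}\,t^a .$$
The polynomial $r$ does not depend on $g$. It is monic of degree $m-1$, because $\langle u_m,\psi\rangle=\|\psi\|^2$. Since $\|\Pi M\psi\|\le\|M_{T\times T}\|_F\|\psi\|$, inequality (3) gives
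$$\|M_{T\times T}\|_F\ge\gamma\sqrt n\,\|\Pi\,r(W_0)\,Q_Ig\| .$$

Put $s=\rho^{m-1}$. We have $|r(t)|\ge s$ outside $m-1$ intervals of length $2\rho$, centered at the real parts of the roots. By Lemma B.1(3), at most $\alpha n/8$ eigenvalues of $W_0$ lie in these intervals.

Consider the vectors $w$ in the range of $Q_I$ that are orthogonal to the corresponding eigenvectors and have $r(W_0)w$ in the range of $\Pi$. For large $n$, they form a subspace of dimension at least
$$(\alpha n-2)-\frac{\alpha n}8-(\delta_1n+m+2)\ge\frac{\alpha n}2 .$$
On this subspace $\|\Pi r(W_0)Q_Iw\|\ge s\|w\|$. So $\Pi r(W_0)Q_I$ has at least $d=\lceil\alpha n/2\rceil$ singular values of size at least $s$. The bound $\mathbb P(\chi^2_d\le td)\le(3t)^{d/2}$ now gives, for small $\kappa$,
$$\mathbb P\big(\|M_{T\times T}\|_F<\kappa n\big)\le\Big(\frac{6\kappa^2}{\alpha\gamma^2s^2}\Big)^{\alpha n/4}\le2^{-n}\exp(-2n).$$
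A union bound over $T$ proves (4).

**Step 4: The small-ball bound.** Let $\tau=\eta^{3/4}$ and $Z=F^0+\Lambda(B)$. We use Markov's inequality, then the Gaussian and Poisson characteristic functions:
$$
\begin{aligned}
\mathbb P_B\big(\|Q_IZ\|\le\tau\sqrt n\big)
&\le\exp(n/2)\,\mathbb E_B\exp\Big(-\frac{\|Q_IZ\|^2}{2\tau^2}\Big)\\
&=\exp(n/2)\,\mathbb E_g\mathbb E_B\exp\big(\mathrm i\langle\xi,Z\rangle/\tau\big)\\
&\le\exp(n/2)\,\mathbb E_g\exp\Big(-\sum_{i<j}\eta\lambda_{ij}\Big[1-\cos\frac{M_{ij}}{\tau\sqrt{\theta_i\theta_j\Delta}}\Big]\Big).
\end{aligned}
$$
When (4) holds, keep only the terms with $i,j\in T$. Their cosine arguments tend to zero uniformly, since $\tau$ is fixed and $\Delta\to\infty$. So we may use $1-\cos t\ge t^2/4$. Also $\lambda_{ij}/(\theta_i\theta_j\Delta)\ge(1-\Gamma)/n$. For large $n$ the sum is therefore at least
$$\frac{\eta(1-\Gamma)}{4\tau^2n}\cdot\frac{\kappa^2n^2-K'^2n}{2}\ge\frac{(1-\Gamma)\kappa^2}{16\sqrt\eta}\,n .$$

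Choose $\eta$ so small that this is at least $2n$, and that $C\eta\le\tau/2$ in (2). The small-ball probability is then at most $3\exp(-3n/2)$. There are at most $4^n$ pairs $(x,I)$, and $\log4<3/2$. A union bound and (2) give $\|Q_IF_c(x)\|\ge\tau\sqrt n/2$ for all admissible pairs, with high probability. ∎

*Proof of Theorem 4.4.* We first express $P^Lx$ through $F_c$. Let $\hat P=\Theta^{1/2}P\Theta^{-1/2}$ and $J=\Delta\Theta D^{-1}$. By Lemma B.1(1), $\|J-\mathrm{Id}\|=o(1)$. Direct computation gives $\hat P\mathbf e=\mathbf e$ and
$$\sqrt\Delta\,\hat P=J\Big(\hat A+\frac{\Theta^{-1}}{\sqrt\Delta}\Big),\qquad\sqrt\Delta\,(\hat P\mathbf f-\Gamma\mathbf f)=J\Big(v^\circ(A)+\frac{(1-\Gamma)\Theta^{-1/2}y}{\sqrt\Delta}\Big).$$
Put $W'=\sqrt\Delta\,Q\hat PQ$ and $v'=\sqrt\Delta\,Q\hat P\mathbf f$. By $RQ=0$ and Lemma B.1(2), we have $\|W'-W\|=o(1)$ and $\|v'-v\|=o(\sqrt n)$.

Let $\hat x_t=\hat P^t\hat x=\Theta^{1/2}P^tx$ and $\beta_t=\langle\hat x_t,\mathbf f\rangle/n$. Then
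$$\sqrt\Delta\,Q\hat x_{t+1}=W'Q\hat x_t+\beta_tv' .$$
Iterating gives, uniformly in $x$,
$$\big\|\Delta^{L/2}Q\hat x_L-F_c(x)\big\|=o(\|c\|\sqrt n), \tag{5}$$
where $c_L=1$ and $c_{L-1-t}=\Delta^{t/2}\beta_t$ for $0\le t<L$. This $c$ depends on $x$ and $G$, which is allowed because Lemma B.2 is uniform in $c$.

Let $\varepsilon_0$ be the constant of Lemma B.2 for $(\alpha,1/2)$. Some $x$ has $\|Q\hat x\|^2\ge n/2$, since uniformly random signs give mean at least $n-2K$. So the bound with $\varepsilon_0$ applies whenever $c_L=0$, because $F_c$ is then independent of $x$.

Let $C_2$ be the constant in the bound $\|W\|\le C_2$. Choose $\delta\le1/4$ such that
$$C_2^L\sqrt\delta\le\varepsilon_0/4\qquad\text{and}\qquad12K\delta<\alpha(1-b_0).$$
Let $\varepsilon_1$ be the constant of Lemma B.2 for $(\alpha,\delta)$, and put $\varepsilon=\frac12\min\{\varepsilon_1,\varepsilon_0/5\}$.

Suppose that $|(P^Lx)_i-b|\le\varepsilon\Delta^{-L/2}$ on a set $I$ with $|I|\ge\alpha n$. Then
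$$\Delta^{L/2}\|Q_I\hat x_L\|\le\Delta^{L/2}\|(\hat x_L-b\mathbf e)_I\|\le\varepsilon\sqrt n. \tag{6}$$
We derive a contradiction in each of three cases.

*Case 1: $\|Q\hat x\|^2\ge\delta n$.* Lemma B.2 gives $\|Q_IF_c(x)\|\ge2\varepsilon\|c\|\sqrt n$. Since $\|c\|\ge1$, this contradicts (5) and (6).

*Case 2: $\|Q\hat x\|^2<\delta n$ and $|\beta_0|\ge1/2$.* Let $c'=(c_0,\dots,c_{L-1},0)$. As $c_{L-1}=\beta_0$, we have $\|c'\|\ge1/2$ and $\|c\|\le\sqrt5\,\|c'\|$. Also $\|W^L\hat x\|\le C_2^L\sqrt{\delta n}$. Thus
$$\|Q_IF_c(x)\|\ge\big(\varepsilon_0\|c'\|-\varepsilon_0/4\big)\sqrt n\ge\varepsilon_0\|c\|\sqrt n/5,$$
which gives the same contradiction.

*Case 3: $\|Q\hat x\|^2<\delta n$ and $|\beta_0|<1/2$.* Let $a_+$ and $a_-$ be the $\theta$-weighted means of $x$ on the two classes. Then
$$\|Q\hat x\|^2/n=1-(a_+^2+a_-^2)/2,\qquad\beta_0=(a_+-a_-)/2 .$$
So $|a_\pm|>1-2\delta\ge1/2$, and the two means have the same sign. Negating $x$ and $b$ if necessary, assume they are positive. Then $\sum_j\theta_j(1-x_j)\le2\delta n$. Since $\mathbf 1^\top DP=\mathbf 1^\top D$,
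$$\sum_iD_{ii}\big(1-(P^Lx)_i\big)=\sum_jD_{jj}(1-x_j)\le3\delta n\Delta .$$
Every term on the left is nonnegative. For large $n$, each $i\in I$ contributes at least $\frac{\Delta}{2K}\cdot\frac{1-b_0}2$. Hence $|I|\le12K\delta n/(1-b_0)<\alpha n$, a contradiction. ∎

## Appendix C: Proof of Theorem 4.3

*(a)* Lemma B.1(1) gives $\|Py-\Gamma y\|_\infty=o(1)$. Since $P$ is stochastic, $y_i(P^Ly)_i\ge\Gamma^L/2$ for all $i$.

The symmetric matrix $S=D^{1/2}PD^{-1/2}$ has its eigenvalues in $[-1,1]$. By Lemma B.1(2), it is within $C\Delta^{-1/2}$ of a matrix of rank two. The diagonal entries of $D$ are comparable, so
$$\|P^L\|_F^2\le C\|S^L\|_F^2\le C(2+n\Delta^{-L})\le Cn\Delta^{-L},$$
where the last step uses $\Delta^L\le n$. Hence $\frac1n\sum_i\sigma_i^{-2}\le C\Delta^{-L}$.

Using $\exp(-t)\le1/t$, Theorem 3.3 gives accuracy at least $1-2/h-Ch^2k^2/\Delta^L$. If $k^2\le\Delta^L$, take $h$ to be the smallest odd integer that is at least $\max\{3,(\Delta^L/k^2)^{1/3}\}$. Otherwise the claimed bound is trivial.

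*(b)* We may assume $\alpha<1$. Take $\varepsilon$ from Theorem 4.4 and put $\tau=\varepsilon\Delta^{-L/2}$. For $|b|\le b_0$, let
$$\phi_b(t)=\max\{-1,\min\{1,(t-b)/\tau\}\}.$$
Jackson's theorem [18] states that a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $2\lambda/k$ of a polynomial of degree at most $k$. Let $g_b$ be the best such polynomial for $\phi_b$. Our predictor is
$$\frac12+\frac12\sup_{|b|\le b_0}\Big|\frac1N\sum_iy_i\,g_b(\tilde x_i)\Big| ,$$
which is a function of the stated properties.

The functions $\phi_b(t)$ and $\operatorname{sgn}(t-b)$ agree unless $|t-b|\le\tau$, and they differ by at most one. By Theorem 4.4, fewer than an $\alpha$ fraction of the nodes in each copy of $G$ lie in this window, for every $b$. The prediction error is thus at most $\alpha/2+1/(k\tau)$. This is at most $\alpha$ when $k\ge2\Delta^{L/2}/(\alpha\varepsilon)$. ∎

## Appendix D: Proof of Theorem 5.1

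**Proof Sketch.** A butterfly network lets most nodes see an exactly uniform average of $\Theta(\Delta^L)$ features. We then apply Lemma A.1 to the sum of those features.

*Proof.* Fix an odd $h\ge4/\alpha$ and an integer $r\ge2L/\alpha$. Let $m$ be the largest odd integer with $(2r+2)m+1\le\Delta$. For small enough $c$, the condition $1\le k\le c\Delta^L$ ensures that $m\ge1$ and $hk\le m^L$.

**The graph.** There are layers $V_0,\dots,V_L$, and every node has an address in $[m]^L$. Each address occurs once in $V_0$, twice in each intermediate layer, and $2r$ times in $V_L$. Join a node of $V_l$ to a node of $V_{l-1}$ if their addresses agree outside coordinate $l$. In each layer $l\ge1$, split the nodes of each address into pairs, and join the two nodes of each pair. Give every node the label $+1$.

Degrees are constant on each layer and are at most $(2r+2)m+1$. The layer $V_L$ contains at least a fraction $r/(r+L)\ge1-\alpha/2$ of the nodes.

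**The features.** Give the two nodes of each pair opposite features, and multiply all these features by one uniformly random sign. Independently, draw $s\sim\nu$ from Lemma A.1. Choose $x$ on $V_0$ uniformly among the sign vectors with sum $s$. Such vectors exist because $s$ and $m^L$ are odd and $|s|\le m^L$.

For $T\subseteq V_0$, the expectation $\mathbb E[x_T\mid s]$ is a fixed multiple of the elementary symmetric polynomial of degree $|T|$ in the features of $V_0$. Their power sums equal $s$ or $m^L$. By Newton's identities, this expectation is a polynomial in $s$ of degree at most $|T|$, with the parity of $|T|$.

An arbitrary set $T$ of odd size at most $k$ has an odd part either inside or outside $V_0$. In the first case $\mathbb Ex_T=0$ by Lemma A.1, and in the second by the random sign. So Lemma A.2 applies.

**The accuracy.** Paired nodes have the same closed neighborhood, so their features cancel in $Px$. Only the features on $V_0$ contribute to $\tilde x$. A walk of length $L$ from $V_L$ to $V_0$ must descend at every step, and its endpoints determine its addresses. Each pair of endpoints is therefore joined by exactly $2^{L-1}$ such walks, all of the same weight.

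Hence $\tilde x_i$ is a positive multiple of $s$ for every $i\in V_L$. The accuracy on $\mathcal D$ is at least $(1-2/h)(1-\alpha/2)\ge1-\alpha$. Labels are constant on each copy, so the edge homogeneity is $1$.

**The converse.** Each $\tilde x_i$ depends on at most $(\Delta+1)^L$ features. The accuracy of each score $\pm(\tilde x-b\mathbf 1)$ is therefore a basic property of that order, and $\mathrm{Acc}_L$ is the maximum of these. ∎
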